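# Interference Relay Channels: Coset Compression and Constant-Gap Gaussian Capacity with Separate Relay Links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two interfering point-to-point links assisted by one strictly causal relay. We introduce an estimate-and-forward protocol in which the description sent to a destination is formed modulo a linear code used by the source that interferes with it. For discrete interference relay channels (IRCs), the resulting rate region contains the bi-level and single-level compression regions of Djeumou, Belmega and Lasaulce, and noisy network coding with rate splitting. It can exceed all of them by an arbitrarily large amount. We then consider a relay that reaches the destinations through two separate out-of-band links of arbitrary capacities. In this setting, the protocol achieves the capacity region of every linear deterministic IRC. It also achieves that of every Gaussian IRC to within a gap depending only on the numbers of antennas. For single-antenna complex channels the gap is 7 bits per user, for all channel gains.

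## I. INTRODUCTION

When two wireless links share a band, a relay placed between them hears a mixture of both transmissions. Whatever it reports to a receiver therefore carries interference along with the useful signal. If the relay hears the interferer much better than the receiver does, an accurate report brings in interference that the receiver would never have seen, while a coarse report discards the useful signal as well. This paper shows how the relay can remove that additional interference without decoding it.

For the discrete interference relay channel (IRC), Djeumou, Belmega and Lasaulce [1] gave two estimate-and-forward (EF) regions. Their bi-level scheme builds one description per destination, and their single-level scheme builds a common one. Later work dropped the requirement that descriptions be recovered uniquely, through noisy network coding [2] and generalized compress-and-forward [3]. Kang, Lee, Chung and Suh [4] combined noisy network coding with Han–Kobayashi rate splitting [5] and found the capacity region of an injective deterministic class. Layered descriptions were studied in [6]. A constant gap to capacity was obtained in [7] when the relay hears only one source.

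The closest work is that of Zhou and Yu [8]. They considered the scalar Gaussian IRC with two out-of-band relay links, either separate or carrying degraded messages. Their gap to capacity depends on the ratio of the source–relay gains to the interfering gains, so it is constant in the *weak-relay regime*, where this ratio is bounded. They left the other regimes open and suggested that lattice codes might help. We settle the constant-gap question for separate links.

We obtain four results:

1. a rate region for general discrete IRCs that contains both EF regions of [1] (Sec. III-A);
2. the capacity region of linear deterministic IRCs with separate links (Sec. III-B);
3. the capacity region of multi-antenna Gaussian IRCs with separate links, to within a gap independent of the channel matrices and link capacities (Sec. III-C);
4. an unbounded gain over the same protocol without its linear codes, for every choice of the auxiliary variables in the latter (Sec. IV).

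Several ingredients are borrowed. Three-layer superposition, with the powers used here, comes from the work of Raja, Prabhakaran and Viswanath on compound interference channels [9]. Our outer bound adapts theirs and uses the genie signals of Telatar and Tse [10]. Joint decoding across blocks follows [2], and the relay uses a likelihood encoder [11]. Exploiting the closure of a linear code under addition goes back to Körner and Marton [12]. It underlies compute-and-forward [13], its applications to the IRC [3], [14], and the interference mitigation scheme of [15]. What we add is a quantizer that searches the interferer's own code and does not send the result of that search. The models are defined in Sec. II and the main proofs are in the appendices.

## II. SYSTEM MODEL AND MAIN NOTATIONS

Source $\mathcal S_i$, $i\in\{1,2\}$, sends a uniform private message $W_i$ to destination $\mathcal D_i$. The two messages are independent. A discrete memoryless IRC (DMIRC) is given by $p(y_1,y_2,y_r|x_1,x_2,x_r)$. The relay input at each time depends only on earlier relay observations. A rate pair is achievable if it is a limit of rates of codes with vanishing average error probability.

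*Definition 2.1:* An IRC has *separate links* if $X_r=(X_{r1},X_{r2})$, destination $\mathcal D_i$ observes $(Y_i,\tilde Y_i)$, and the transition law is
$$p(y_1,y_2,y_r|x_1,x_2)\,p(\tilde y_1|x_{r1})\,p(\tilde y_2|x_{r2}).$$
Each link $p(\tilde y_i|x_{ri})$ is a discrete channel, whose capacity is denoted by $C_i$.

Our results for separate links also hold for noiseless bit pipes of rates $C_i$, as in [8]. The converse applies unchanged. For achievability, a pipe can emulate an erasure link of any smaller capacity, the erasure pattern being drawn with the codebook.

We study two classes with separate links, both of the form
$$Y_i=H_{ii}X_i+H_{ji}X_j+Z_i,\qquad Y_r=H_{1r}X_1+H_{2r}X_2+Z_r. \tag{1}$$

In the *linear deterministic* class, the signals are vectors over a finite field, there is no noise, and the matrices are arbitrary. We also allow the direct matrix $H_{ii}$ to be random. It is then i.i.d. over time, independent of everything else, and revealed only to $\mathcal D_i$, as part of $Y_i$.

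In the *Gaussian* class, $X_1,X_2\in\mathbb C^M$, $Y_r\in\mathbb C^N$, and $Y_1,Y_2$ have any dimensions. The matrices are fixed and known, the noises are independent $\mathcal{CN}(0,I)$, and each codeword has average power at most 1. Unequal numbers of source antennas are covered by adding zero columns.

*Specific notations.* The index $j$ always denotes the user other than $i$. Logarithms are in base 2, $x^+=\max(x,0)$, and $H^*$ is the conjugate transpose. For $k\in\{1,2\}$ we write
$$\bar H_{ki}=\begin{pmatrix}H_{ki}\\ H_{kr}\end{pmatrix}.$$

## III. TRANSMISSION RATES FOR THE COSET EF PROTOCOL

Each source superposes three layers: a public layer $T_i$, a layer $S_i$ carrying a linear code, and a private layer that completes $X_i$. The relay builds a common description $\hat Y_0$ and one description $\hat Y_i$ per destination. To build $\hat Y_i$, it chooses a word $V_i$ from a coset of the linear code of $\mathcal S_j$ jointly with the quantization word. Only the index of the quantization word is forwarded.

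On an additive channel, this lets the relay subtract $V_i$ before quantizing. The word $V_i$ need not be the one that $\mathcal S_j$ sent. By linearity, the difference $D_i=V_i-S_j$ lies in a coset of the same code. The destination therefore searches over one codeword index instead of two, and the relay has saved the rate of that code.

### A. The case of discrete IRCs

Let each of $\mathbb F_1,\mathbb F_2$ be a finite field or the trivial group $\{0\}$. Write $O=(Y_r,X_r,U_0,U_1,U_2)$ for the variables known to the relay. We consider the distributions
$$\begin{aligned}&\prod_{i=1}^2p(t_i)p(s_i)p(x_i|t_i,s_i)\cdot p(u_0)p(u_1|u_0)p(u_2|u_0)p(x_r|u_0,u_1,u_2)\\&\quad\cdot p(y_1,y_2,y_r|x_1,x_2,x_r)\,p(\hat y_0|o)\prod_{i=1}^2p(v_i)p(\hat y_i|o,\hat y_0,v_i),\end{aligned}\tag{2}$$
where $S_i$ is uniform on $\mathbb F_i$ and $V_i$ is uniform on $\mathbb F_j$. Put
$$D_i=V_i-S_j,\qquad A_i=(T_i,S_i,X_i,T_j,D_i).$$
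For $a,b\in\{0,1,2\}$, let $K_i^{ab}$ consist of the first $a$ entries of $(T_i,S_i)$ and the first $b$ entries of $(T_j,D_i)$.

*Theorem 3.1 (Coset EF region):* For a DMIRC, fix a distribution (2) and numbers $0=r_{j,0}\le r_{j,1}\le r_{j,2}$, $j\in\{1,2\}$, such that
$$r_{j,2}-r_{j,1}\le I(V_i;\hat Y_i|O,\hat Y_0).\tag{3}$$
A nonnegative pair $(R_1,R_2)$ is achievable if, for each $i$ with $R_i>0$ and each $a\in\{0,1,2\}$,
$$R_i\le r_{i,a}+r_{j,b}-r_{j,2}+I(A_i;Y_i,\hat Y_0,\hat Y_i|K_i^{ab},U_0,U_i)\tag{4}$$
holds for $b\in\{0,1,2\}$, and
$$\begin{aligned}R_i\le{}& r_{i,a}+r_{j,b}-r_{j,1}+I(A_i,U_i;Y_i,\hat Y_0|K_i^{ab},U_0)\\&-I(\hat Y_i;O,V_i|A_i,Y_i,\hat Y_0,U_0,U_i),\end{aligned}\tag{5}$$
$$\begin{aligned}R_i\le{}& r_{i,a}+r_{j,b}-r_{j,1}+I(A_i,U_0,U_i;Y_i|K_i^{ab})\\&-I(\hat Y_0,\hat Y_i;O,V_i|A_i,Y_i,U_0,U_i)\end{aligned}\tag{6}$$
hold for $b\in\{0,1\}$. If $R_i\le r_{i,1}$, only $a=0$ is required for user $i$. Everything may be conditioned on a time-sharing variable $Q$ independent of $S_1,S_2,V_1,V_2$.

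The proof is in Appendix A. It also covers continuous alphabets, provided that the mutual informations appearing there are finite and that (2) meets any power constraints strictly.

Let $\mathcal R_0$ be the part of this region obtained with $\mathbb F_1=\mathbb F_2=\{0\}$. It already contains both regions of [1]. To see this, take $T_1,T_2$ constant and all $r_{j,b}=0$. If $\hat Y$ is drawn from $p(\hat y|y_r,u)$, the chain rule gives
$$\begin{aligned}&I(X_i,U;Y_i)-I(\hat Y;Y_r|X_i,Y_i,U)\\&\qquad=I(X_i;Y_i,\hat Y|U)+\big[I(U;Y_i)-I(Y_r;\hat Y|U,Y_i)\big].\end{aligned}\tag{7}$$
With $(U_0,\hat Y_0)$ constant and $(U,\hat Y)=(U_i,\hat Y_i)$, the rates $I(X_i;Y_i,\hat Y_i|U_i)$ are thus achievable whenever both brackets are nonnegative. This is the bi-level result [1, Theorem 5.2]. Taking instead $(U_i,\hat Y_i)$ constant, $U=U_0=X_r$ and $\hat Y=\hat Y_0$ gives the single-level result [1, Theorem 5.3].

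With this last choice of relay variables, (4)–(6) are the noisy network coding bounds [2] when interference is treated as noise. The choice $T_i=X_i$, $r_{i,1}=r_{i,2}=R_i$ gives the version with simultaneous decoding. General $T_i$ gives the combination with rate splitting studied in [4].

### B. The case of linear deterministic IRCs with separate links

One polygon describes both classes in (1). Given numbers $f_i(a,b)$, $g_i(a,b)$ and $\theta_j$, let $\mathcal P$ be the set of nonnegative pairs $(R_1,R_2)$ for which there exist
$$0=r_{j,0}\le r_{j,1}\le r_{j,2}\le r_{j,1}+\theta_j,\qquad j\in\{1,2\},\tag{8}$$
such that, for $i\in\{1,2\}$ and $a\in\{0,1,2\}$,
$$R_i\le r_{i,a}+r_{j,b}-r_{j,1}+f_i(a,b)+C_i,\qquad b\in\{0,1\},\tag{9}$$
$$R_i\le r_{i,a}+r_{j,b}-r_{j,2}+g_i(a,b),\qquad b\in\{0,1,2\}.\tag{10}$$

In the linear deterministic class, let $\mathcal K_{j,0}$ be the input space of $\mathcal S_j$, and put $\mathcal K_{j,1}=\ker H_{ji}$ and $\mathcal K_{j,2}=\ker\bar H_{ji}$.

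*Theorem 3.2:* The capacity region of a linear deterministic IRC with separate links is $\mathcal P$, with
$$\begin{aligned}f_i(a,b)&=\mathbb E\log|H_{ii}\mathcal K_{i,a}+H_{ji}\mathcal K_{j,b}|,\\ g_i(a,b)&=\mathbb E\log|\bar H_{ii}\mathcal K_{i,a}+\bar H_{ji}\mathcal K_{j,b}|,\\ \theta_j&=\log|H_{jr}\mathcal K_{j,1}|.\end{aligned}$$
The expectations are over $H_{ii}$ when it is random. This region is achieved by Theorem 3.1.

The proof is in Appendices B and C. No assumption is made that a destination can reconstruct $Y_r$ from its own signal and message.

### C. The case of Gaussian IRCs with separate links

The three subspaces are now replaced by three covariance matrices:
$$\Sigma_{j,0}=I,\qquad \Sigma_{j,1}=(I+H_{ji}^*H_{ji})^{-1},\qquad \Sigma_{j,2}=(I+\bar H_{ji}^*\bar H_{ji})^{-1}.$$

*Theorem 3.3:* For a Gaussian IRC with separate links, define $\mathcal P$ by
$$\begin{aligned}f_i(a,b)&=\log\det(I+H_{ii}\Sigma_{i,a}H_{ii}^*+H_{ji}\Sigma_{j,b}H_{ji}^*),\\ g_i(a,b)&=\log\det(I+\bar H_{ii}\Sigma_{i,a}\bar H_{ii}^*+\bar H_{ji}\Sigma_{j,b}\bar H_{ji}^*),\\ \theta_j&=\log\det(I+H_{jr}\Sigma_{j,1}H_{jr}^*).\end{aligned}$$
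For all channel matrices and all $C_1,C_2$, the capacity region is contained in $\mathcal P$. Conversely, if $(R_1,R_2)\in\mathcal P$, coset EF achieves $((R_1-\Delta)^+,(R_2-\Delta)^+)$, where
$$\Delta=3M\log M+6M+\min(N,2M).$$
In particular, $\Delta=7$ bits for $M=N=1$.

The proof is in Appendices B and D. For real channels the same proof applies with every $\log\det$ and every loss halved, which gives 3.5 bits in the scalar model of [8]. The gap in [8] is smaller when the source–relay and interfering gains are close. Ours does not depend on their ratio.

In the scalar case, the linear layer occupies the power levels between $(1+|h_{ji}|^2+|h_{jr}|^2)^{-1}$ and $(1+|h_{ji}|^2)^{-1}$. It is thus the part of $X_j$ that the relay hears and $\mathcal D_i$ does not. In the weak-relay regime its rate is bounded, since $\theta_j$ is bounded. This explains why [8] did not need it.

## IV. COMPARISON OF THE EF PROTOCOLS

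Consider the following scalar channel over the field with $q$ elements. There are no cross links, and $Y_r=X_1+X_2$. Each direct gain $H_{ii}$ is 0 or 1 with equal probability, so each direct link erases half of the symbols. The separate links have capacity $\frac14\log q$. In this section, rates and entropies are in units of $\log q$.

*Theorem 4.1:* The capacity region of this channel is $[0,\frac34]^2$, so its sum capacity is $\frac32$. Every pair in $\mathcal R_0$ satisfies $R_1+R_2\le\frac{11}8$. Every pair in either EF region of [1] satisfies $R_1+R_2\le1$.

*Proof:* We apply Theorem 3.2. Here $\theta_j=1$, and $f_i(a,b)$ equals $\frac12$ for $a\le1$ and 0 for $a=2$. The value of $g_i(a,b)$ is $\frac32$, 1 or 0 according as none, one or both of $a,b$ equal 2. Inequality (9) with $(a,b)=(0,1)$ gives $R_i\le\frac34$. The choice $r_{j,1}=0$, $r_{j,2}=\frac34$ satisfies (8)–(10) with $R_1=R_2=\frac34$.

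Now take a pair in $\mathcal R_0$. We may assume that both rates are positive, since each is at most $\frac34$. By (3), $r_{j,1}=r_{j,2}$; call this number $r_j$, and put $\beta_j=H(X_j|T_j,Q)$. Then
$$\begin{aligned}R_j&\le r_j+\beta_j,\\ R_i+r_j&\le\tfrac12+\tfrac14,\\ R_i&\le I(X_i;Y_i,Y_r|T_j,Q)\le\tfrac12H(X_i|Q)+\tfrac12(1-\beta_j).\end{aligned}$$
The first line is trivial if $R_j\le r_j$, and otherwise follows from (4) for user $j$ with $(a,b)=(1,2)$. The second follows from (6) with $(0,0)$. The third follows from (4) with $(0,2)$ and data processing, on separating the erased and unerased cases.

Adding the first two lines and twice the third gives $3R_i+R_j\le\frac{11}4$. Summing over $i$ gives $R_1+R_2\le\frac{11}8$. In the regions of [1], $T_1$ and $T_2$ are constant, and summing the third line over $i$ gives $R_1+R_2\le1$. ∎

On this channel the protocols of [1] do not improve the sum-rate obtained without a relay. The linear layer gains at least $\frac18\log q$ bits over $\mathcal R_0$, and this is unbounded in $q$. The bound $\frac{11}8$ also applies to the region of [8, Theorem 2], whose inequalities imply the third line and the sum of the first two. The source of the gain is simple: the syndrome of the relay's observation with respect to the code of $\mathcal S_j$ depends only on the codeword of $\mathcal S_i$.

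## V. CONCLUSION

Bi-level compression adapts the resolution of each description to its destination. We have shown that each description should also be adapted to the code of the corresponding interferer. This enlarges the EF region of discrete IRCs. With separate relay links, it is exactly optimal for linear deterministic channels and optimal to within a constant for Gaussian channels. Theorem 3.1 also applies when the relay transmits in-band or over a shared link, but we claim no optimality in those cases.

## APPENDIX A
### ACHIEVABILITY PROOF OF THE RATE REGION IN THEOREM 3.1

**Definitions and notations**

Bold letters denote sequences of length $n$, and single-letter laws act on them memorylessly. A time-sharing sequence, if present, is drawn i.i.d. and revealed to all nodes; we omit it from the notation.

Fix $\eta>0$. Replacing $R_i$ by $(R_i-4\eta)^+$, we may assume that the required bounds hold with slack $4\eta$ whenever $R_i>0$. A user of rate zero needs no decoder.

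Put $\rho_j=r_{j,2}-r_{j,1}$. Let $k_j$ be the largest integer with $|\mathbb F_j|^{k_j}\le2^{n\rho_j}$. If $\mathbb F_j=\{0\}$, then $\rho_j=0$ by (3), and we take $k_j=0$. Define
$$J_0=I(\hat Y_0;O|U_0),\qquad J_i=I(\hat Y_i;O,V_i|\hat Y_0,U_0,U_i),$$
$$L_0=\lceil2^{n(J_0+\eta)}\rceil,\qquad L_i=\lceil2^{n(J_i+\eta)}|\mathbb F_j|^{-k_j}\rceil.$$
By (3) and the chain rule,
$$L_i\ge2^{n(I(\hat Y_i;O|\hat Y_0,U_0,U_i)+\eta)}.\tag{11}$$

*Lemma A.1:* Let $(\Omega,V,\hat Y)$ be random variables, with $V$ uniform on $\mathbb F$ and independent of $\Omega$, and let $\Omega'$ be a function of $\Omega$. Draw $\boldsymbol\omega$ i.i.d. Given $\boldsymbol\omega$, draw independently a uniform matrix $G\in\mathbb F^{n\times k}$, uniform words $\mathbf v(\ell)$, and words $\hat{\mathbf y}(\ell)\sim p(\cdot|\boldsymbol\omega')$, for $1\le\ell\le L$. Let $\Lambda$ be the average, over $\ell$ and $\zeta\in\mathbb F^k$, of
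$$\lambda(\ell,\zeta)=\frac{p(\hat{\mathbf y}(\ell)\,|\,\boldsymbol\omega,\mathbf v(\ell)+G\zeta)}{p(\hat{\mathbf y}(\ell)\,|\,\boldsymbol\omega')}.$$
Put $I_1=I(\hat Y;\Omega|\Omega')$ and $I_2=I(\hat Y;\Omega,V|\Omega')$. If $L\ge2^{n(I_1+\eta)}$ and $L|\mathbb F|^k\ge2^{n(I_2+\eta)}$, then $\mathbb E|\Lambda-1|\to0$.

*Proof:* We have $\mathbb E[\Lambda|\boldsymbol\omega]=1$. Averaging $\lambda(\ell,\zeta)$ over its uniform argument gives
$$\bar\lambda(\ell)=\frac{p(\hat{\mathbf y}(\ell)|\boldsymbol\omega)}{p(\hat{\mathbf y}(\ell)|\boldsymbol\omega')}.$$
Let $\lambda'$ equal $\lambda$ when $\lambda\le2^{n(I_2+\eta/2)}$ and $\bar\lambda\le2^{n(I_1+\eta/2)}$, and 0 otherwise. Let $\Lambda'$ be its average. Then $\mathbb E(\Lambda-\Lambda')$ is the probability that one of these thresholds is exceeded under the i.i.d. law of $(\Omega,V,\hat Y)$. It tends to 0 by the law of large numbers.

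Given $\boldsymbol\omega$, terms with different $\ell$ are pairwise independent, because their dithers are independent. For $\zeta\ne\zeta'$, the words $\mathbf v(\ell)+G\zeta$ and $\mathbf v(\ell)+G\zeta'$ are independent and uniform. Hence
$$\mathbb E[\lambda'(\ell,\zeta)\lambda'(\ell,\zeta')]\le\mathbb E\big[\bar\lambda^2\,\mathbf 1\{\bar\lambda\le2^{n(I_1+\eta/2)}\}\big]\le2^{n(I_1+\eta/2)}.$$
Also $\mathbb E[\lambda'^2]\le2^{n(I_2+\eta/2)}$. Therefore
$$\mathbb E\operatorname{Var}(\Lambda'|\boldsymbol\omega)\le\frac{2^{n(I_2+\eta/2)}}{L|\mathbb F|^k}+\frac{2^{n(I_1+\eta/2)}}L\le2\cdot2^{-n\eta/2}.$$
Finally, $\mathbb E|\Lambda-1|\le2\,\mathbb E(\Lambda-\Lambda')+(\mathbb E\operatorname{Var}(\Lambda'|\boldsymbol\omega))^{1/2}$. ∎

**Overview of coding strategy**

Each source sends one of $\lceil2^{nBR_i}\rceil$ messages over $B$ blocks of length $n$. The number $B$ is fixed, with
$$B\eta>J_0+\max(J_1,J_2)+2\eta.$$
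After each block, the relay selects three description indices and sends them in the next block. The destinations decode after block $B$.

**Details of the coding strategy**

*Codebook generation.* Each message $w$ of $\mathcal S_i$ receives independent uniform labels: $m_i(w)$ among $\lceil2^{nBr_{i,1}}\rceil$ values, and $z_{i,t}(w)\in\mathbb F_i^{k_i}$ for $1\le t\le B$. If $R_i\le r_{i,1}$, we take $m_i(\cdot)$ injective instead. The following objects are drawn independently for each block $t$.

i. Draw a uniform matrix $G_i\in\mathbb F_i^{n\times k_i}$. For each label $m$, draw $\mathbf t_i(m)\sim p(t_i)$ and a uniform dither $\boldsymbol\sigma_i(m)\in\mathbb F_i^n$.

ii. For each message $w$, set
$$\mathbf s_i(w)=\boldsymbol\sigma_i(m_i(w))+G_iz_{i,t}(w),$$
and draw $\mathbf x_i(w)\sim p(\cdot|\mathbf t_i(m_i(w)),\mathbf s_i(w))$.

iii. For indices $\ell_0^-\le L_0$ and $\ell_i^-\le L_i$, draw $\mathbf u_0(\ell_0^-)\sim p(u_0)$ and $\mathbf u_i(\ell_0^-,\ell_i^-)\sim p(\cdot|\mathbf u_0(\ell_0^-))$.

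iv. For $\ell_0\le L_0$, draw $\hat{\mathbf y}_0(\ell_0|\ell_0^-)\sim p(\cdot|\mathbf u_0(\ell_0^-))$.

v. For $\ell_i\le L_i$, draw $\hat{\mathbf y}_i(\ell_i|\ell_0,\ell_0^-,\ell_i^-)$ from $p(\hat y_i|\hat y_0,u_0,u_i)$ applied to the corresponding words. Draw also a uniform dither $\mathbf v_i(\ell_i|\ell_0,\ell_0^-,\ell_i^-)\in\mathbb F_j^n$.

*Encoding procedure.* In each block, $\mathcal S_i$ sends $\mathbf x_i(W_i)$. Let $(\ell_0^-,\ell_1^-,\ell_2^-)$ be the indices selected after the previous block, all equal to 1 for the first block. The relay draws its input from $p(x_r|u_0,u_1,u_2)$ applied to the corresponding words.

At the end of the block the relay knows $\mathbf o$. It selects $\ell_0$ with probability proportional to $p(\hat{\mathbf y}_0|\mathbf o)/p(\hat{\mathbf y}_0|\mathbf u_0)$. Then, for $i=1,2$, it selects $(\ell_i,\zeta_i)$, with $\zeta_i\in\mathbb F_j^{k_j}$, with probability proportional to
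$$\frac{p(\hat{\mathbf y}_i\,|\,\mathbf o,\hat{\mathbf y}_0,\mathbf v_i+G_j\zeta_i)}{p(\hat{\mathbf y}_i\,|\,\hat{\mathbf y}_0,\mathbf u_0,\mathbf u_i)}.$$
If all weights vanish, the choice is arbitrary. The index $\zeta_i$ is discarded.

*An equivalent law.* In each selection, an index of weight $\lambda$ has probability $\lambda/(\nu\Lambda)$, where $\nu$ is the number of indices and $\Lambda$ the average weight. Replacing this by $\lambda/\nu$ defines another joint probability law for the index and all earlier variables. The two laws are at $L^1$ distance at most $\mathbb E|\Lambda-1|$. Under the new law the index is uniform and independent of the past, and the selected description is drawn through its test channel in (2). All other codebook entries keep their generating laws.

We make this replacement for the $3B$ selections in chronological order. At each step, the sequence $\mathbf o$, or $(\mathbf o,\hat{\mathbf y}_0)$, is i.i.d. with the law (2). It is independent of $(G_1,G_2)$, because the transmitted words $\mathbf s_i$ are masked by uniform dithers. Lemma A.1 therefore applies. For $\ell_0$, use $\Omega=O$, $\Omega'=U_0$ and trivial $V$. For $(\ell_i,\zeta_i)$, use $\Omega=(O,\hat Y_0)$, $\Omega'=(\hat Y_0,U_0,U_i)$ and (11).

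The total distance tends to 0, so we may compute the error probability under the new law. Conditionally on the messages, labels and selected indices, this law has three properties:

- The blocks are independent.
- In each block, the true sequences are i.i.d. with law (2), the sequence of $V_i$ being $\mathbf v_i+G_j\zeta_i$. Thanks to the dithers, they are independent of $(G_1,G_2)$.
- The unused codebook entries are drawn as in steps i–v, given the words on which they are superposed.

*Decoding procedure.* A *candidate* at $\mathcal D_i$ consists of a message $w'$, a label $m'$ of $\mathcal S_j$, and, for each block $t$, indices $\ell'_{0,t},\ell'_{i,t}$ and a vector $\delta'_t\in\mathbb F_j^{k_j}$. The indices for $t=0$ equal 1. In block $t$, the candidate and the channel output determine a sequence of values of
$$\Theta=(A_i,U_0,U_i,\hat Y_0,\hat Y_i,Y_i),$$
in which the sequence for $D_i$ is
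$$\mathbf d'=\mathbf v_i(\ell'_{i,t}|\ell'_{0,t},\ell'_{0,t-1},\ell'_{i,t-1})+G_j\delta'_t-\boldsymbol\sigma_j(m').\tag{12}$$
The true candidate has $\delta_t=\zeta_{i,t}-z_{j,t}(W_j)$. By linearity, (12) is then the true sequence of $V_i-S_j$.

A *type* is a triple $\tau=(a,b,c)\in\{0,1,2\}^3$ with $b\le1$ unless $c=2$. Its *fresh* variables are the entries of $A_i$ outside $K_i^{ab}$, together with $(U_i,\hat Y_i)$ if $c\le1$, and $(U_0,\hat Y_0)$ if $c=0$.

Let $P$ be the law of $\Theta$. Let $P_\tau$ keep the joint law of the non-fresh variables and draw the fresh ones from the relevant factors among
$$p(A_i|K_i^{ab}),\quad p(u_0),\quad p(u_i|u_0),\quad p(\hat y_0|u_0),\quad p(\hat y_i|\hat y_0,u_0,u_i).\tag{13}$$
Put $\iota_\tau=\log(dP/dP_\tau)$ and $E_\tau=\mathbb E_P[\iota_\tau]$. We take a version of the density whose integral over the fresh variables is at most 1 for every value of the others. Since $A_i$ is independent of $(U_0,U_i)$,
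$$\begin{aligned}E_{ab2}&=I(A_i;Y_i,\hat Y_0,\hat Y_i|K_i^{ab},U_0,U_i),\\ E_{ab1}&=I(A_i,U_i;Y_i,\hat Y_0|K_i^{ab},U_0)+I(\hat Y_i;A_i,Y_i|\hat Y_0,U_0,U_i),\\ E_{ab0}&=I(A_i,U_0,U_i;Y_i|K_i^{ab})+I(\hat Y_0;A_i,Y_i,U_i|U_0)\\&\quad+I(\hat Y_i;A_i,Y_i|\hat Y_0,U_0,U_i).\end{aligned}$$

A candidate is accepted if, in every block and for every type $\tau$, the sum of $\iota_\tau$ over the block is at least $n(E_\tau-\eta)$. The decoder outputs the message of any accepted candidate. By the law of large numbers, the true candidate is accepted with probability tending to 1.

*Error analysis.* Consider a candidate with $w'\ne W_i$. We assign it a type $(a_t,b_t,c_t)$ in block $t$ as follows.

- $a_t$ is the number of leading entries of $(m_i(w'),z_{i,t}(w'))$ that agree with those of $W_i$.
- $c_t$ is the number of leading correct entries of $(\ell'_{0,t-1},\ell'_{i,t-1})$.
- $b_t=0$ if $m'$ is wrong. If $m'$ is right, then $b_t=2$ when $c_t=2$ and $\delta'_t=\delta_t$, and $b_t=1$ otherwise.

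We claim that, given the non-fresh sequences of the block, the fresh ones follow (13).

For the layers of $\mathcal S_i$, the word $\mathbf x_i(w')$ is an unused entry. If $a_t=0$, so are its public word and its dither. If $a_t=1$, then $\mathbf s_i(w')$ is $\mathbf s_i(W_i)$ plus $G_i$ times a nonzero vector. This is uniform and independent of the non-fresh sequences, since $G_i$ is independent of them.

For the relay's words, a wrong $\ell'_{i,t-1}$ points to unused entries $\mathbf u_i$, $\hat{\mathbf y}_i$ and $\mathbf v_i$. A wrong $\ell'_{0,t-1}$ does the same, and also points to unused entries $\mathbf u_0$ and $\hat{\mathbf y}_0$.

For the interferer's layers, if $b_t=0$ then $\mathbf t_j(m')$ and $\boldsymbol\sigma_j(m')$ are unused entries. Suppose $b_t=1$. If the dither $\mathbf v_i$ in (12) is not the selected one, it makes $\mathbf d'$ uniform and independent of the rest. If it is the selected one, then $c_t=2$ and $\delta'_t\ne\delta_t$. In that case $\mathbf d'$ is the true sequence plus $G_j(\delta'_t-\delta_t)$, and $G_j$ is independent of the true sequences and of the candidate's other sequences. This proves the claim.

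By Markov's inequality and the independence of the blocks, the candidate is accepted with conditional probability at most
$$\prod_{t=1}^B2^{-n(E_{a_tb_tc_t}-\eta)}.$$

Now fix one of the at most $27^B$ sequences of types. We bound the expected number of candidates having these types by a product over blocks. Up to factors independent of $n$, block $t$ is charged:

- $2^{n(R_i-r_{i,a_t})}$ for the choice of $w'$ and the probability that its labels agree as prescribed;
- $2^{nr_{j,1}}$ for $m'$, if $b_t=0$;
- $2^{n\rho_j}$ for $\delta'_t$, if $c_t=2$ and $b_t\le1$;
- $2^{n(J_i+\eta)}$ for $(\ell'_{i,t-1},\delta'_t)$, if $c_t=1$;
- $2^{n(J_0+J_i+2\eta)}$ for $(\ell'_{0,t-1},\ell'_{i,t-1},\delta'_t)$, if $c_t=0$.

The last indices $(\ell'_{0,B},\ell'_{i,B})$ contribute one further factor $L_0L_i$. When $m_i(\cdot)$ is injective, only $a_t=0$ occurs.

The Markov structure of (2) gives
$$\begin{aligned}J_i-I(\hat Y_i;A_i,Y_i|\hat Y_0,U_0,U_i)&=I(\hat Y_i;O,V_i|A_i,Y_i,\hat Y_0,U_0,U_i),\\ J_0-I(\hat Y_0;A_i,Y_i,U_i|U_0)&=I(\hat Y_0;O,V_i|A_i,Y_i,U_0,U_i).\end{aligned}$$
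Hence the charge of block $t$, multiplied by its acceptance bound, is at most $2^{n(R_i-R^\star+3\eta)}$. Here $R^\star$ is the right side of (4), (5) or (6) for $c_t=2$, 1 or 0, respectively. By the assumed slack, this is at most $2^{-n\eta}$.

The probability of accepting a wrong message is therefore at most a constant times $L_0L_i2^{-nB\eta}$. It tends to 0 by the choice of $B$.

Under power constraints, a node whose word is too powerful sends zero instead, an event of vanishing probability. Fixing the codebooks and the relay's randomness gives a deterministic code. Letting $\eta\to0$ completes the proof. ∎

## APPENDIX B
### PROOF OF THE OUTER BOUNDS IN THEOREMS 3.2 AND 3.3

Consider codes of length $n$ with vanishing error probability. Define the genie signals
$$\Gamma_{j,0}=\emptyset,\qquad\Gamma_{j,1}=H_{ji}\mathbf X_j+\mathbf Z'_j,\qquad\Gamma_{j,2}=(\Gamma_{j,1},\,H_{jr}\mathbf X_j+\mathbf Z''_j).$$
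The new noises are independent standard Gaussians in the Gaussian class, and zero in the deterministic class. Put $nr_{j,b}=I(W_j;\Gamma_{j,b})$. These numbers are nondecreasing in $b$ and bounded by $H(W_j)$.

Let $\mathbf Y^{(1)}=\mathbf Y_i$ and $\mathbf Y^{(2)}=(\mathbf Y_i,\mathbf Y_r)$. The link output $\tilde{\mathbf Y}_i$ carries at most $nC_i$ bits about $(W_i,\mathbf Y_i)$, and it depends on them only through $\mathbf Y_r$. Fano's inequality therefore gives
$$H(W_i|\mathbf Y^{(1)})\le nC_i+o(n),\qquad H(W_i|\mathbf Y^{(2)})=o(n).\tag{14}$$

Fix $c\in\{1,2\}$, $b\le c$ and $a\le2$, and put $\Gamma=(\Gamma_{i,a},\Gamma_{j,b})$. First,
$$I(W_i;\mathbf Y^{(c)}|\Gamma)\ge n(R_i-r_{i,a})-H(W_i|\mathbf Y^{(c)}).\tag{15}$$
Next, given $W_i$, we can subtract the contribution of $\mathbf X_i$ from $\mathbf Y^{(c)}$. Apart from the independent direct matrices, what remains is a signal $\tilde\Gamma$ such that $(W_j,\tilde\Gamma)$ has the law of $(W_j,\Gamma_{j,c})$. Thus
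$$I(W_j;\mathbf Y^{(c)}|\Gamma,W_i)=I(W_j;\tilde\Gamma,\Gamma_{j,b})-nr_{j,b}\ge n(r_{j,c}-r_{j,b}).\tag{16}$$
By (14)–(16), the bounds (9) and (10) hold up to $o(1)$ once we show
$$I(W_1,W_2;\mathbf Y^{(1)}|\Gamma)\le nf_i(a,b),\qquad I(W_1,W_2;\mathbf Y^{(2)}|\Gamma)\le ng_i(a,b).\tag{17}$$

In the deterministic class, $\Gamma_{j,b}$ confines each symbol of $\mathbf X_j$ to a coset of $\mathcal K_{j,b}$. Given $\Gamma$ and $H_{ii}$, each output symbol thus lies in a coset of the subspace that defines $f_i$ or $g_i$. This gives (17).

In the Gaussian class, a symbol of $\Gamma_{j,b}$ has the form $FX+Z'$, with $F=0$, $H_{ji}$ or $\bar H_{ji}$. Put $\Sigma=\Sigma_{j,b}=(I+F^*F)^{-1}$. The estimate $\Sigma F^*(FX+Z')$ of $X$ has error $\Sigma X-\Sigma F^*Z'$. The time-averaged covariance of $X$ has trace at most 1, so it is at most $I$. The time-averaged error covariance is therefore at most
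$$\Sigma^2+\Sigma F^*F\Sigma=\Sigma.$$
Subtract the contributions of the two estimates from $\mathbf Y^{(c)}$. The two errors and the channel noise are independent. The Gaussian maximum-entropy bound and the concavity of $\log\det$ then give (17).

In both classes, the same argument gives
$$n(r_{j,2}-r_{j,1})=I(W_j;H_{jr}\mathbf X_j+\mathbf Z_j''|\Gamma_{j,1})\le n\theta_j.$$
Passing to a subsequence along which the $r_{j,b}$ converge proves (8)–(10). The set $\mathcal P$ is a projection of a polyhedron, hence closed, so it contains the capacity region. ∎

## APPENDIX C
### ACHIEVABILITY PROOF OF THE RATE REGION IN THEOREM 3.2

For any IRC with separate links, take $U_0$ and $\hat Y_0$ constant. Let $U_i=X_{ri}$ have the capacity-achieving law of link $i$, and draw $\hat Y_i$ from $(Y_r,V_i)$ only. The link variables are then independent of all the others. Bounds (5) and (6) coincide, and (3)–(6) become
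$$r_{j,2}-r_{j,1}\le I(V_i;\hat Y_i|Y_r),\tag{18}$$
$$R_i\le r_{i,a}+r_{j,b}-r_{j,1}+C_i+I(A_i;Y_i|K_i^{ab})-I(\hat Y_i;Y_r,V_i|A_i,Y_i),\quad b\le1,\tag{19}$$
$$R_i\le r_{i,a}+r_{j,b}-r_{j,2}+I(A_i;Y_i,\hat Y_i|K_i^{ab}),\quad b\le2.\tag{20}$$

In the deterministic class, choose complements
$$\mathcal K_{j,0}=\mathcal E_{j,1}\oplus\mathcal K_{j,1},\qquad\mathcal K_{j,1}=\mathcal E_{j,2}\oplus\mathcal K_{j,2}.$$
Identify $\mathcal E_{j,2}$ with the additive group of the field of the same size, or with $\{0\}$. Let $X_j=T_j+S_j+X_j^\circ$, the three terms being independent and uniform on $\mathcal E_{j,1}$, $\mathcal E_{j,2}$ and $\mathcal K_{j,2}$. Let $V_i$ be uniform on $\mathcal E_{j,2}$, and set $\hat Y_i=Y_r-H_{jr}V_i$.

Since $H_{jr}$ is injective on $\mathcal E_{j,2}$, the right side of (18) is $\log|\mathcal E_{j,2}|=\theta_j$. Since $H_{ji}$ vanishes on $\mathcal K_{j,1}$ and $\bar H_{ji}$ vanishes on $\mathcal K_{j,2}$,
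$$\begin{pmatrix}Y_i\\ \hat Y_i\end{pmatrix}=\bar H_{ii}X_i+\bar H_{ji}(T_j-D_i).$$
Thus $\hat Y_i$ is a function of $A_i$, and the last term of (19) is zero.

The variable $D_i$ is uniform on $\mathcal E_{j,2}$ and independent of $(T_i,S_i,X_i,T_j)$. Given $K_i^{ab}$ and $H_{ii}$, the displayed vector is therefore uniform on a coset of $\bar H_{ii}\mathcal K_{i,a}+\bar H_{ji}\mathcal K_{j,b}$. Likewise, $Y_i$ is uniform on a coset of $H_{ii}\mathcal K_{i,a}+H_{ji}\mathcal K_{j,b}$. The remaining mutual informations in (19) and (20) equal $f_i(a,b)$ and $g_i(a,b)$, so (18)–(20) are exactly (8)–(10). ∎

## APPENDIX D
### PROOF OF THE CONSTANT GAP IN THEOREM 3.3

**Definitions and notations**

The relay may project $Y_r$ on the column space of $(H_{1r}\ H_{2r})$, which leaves $\mathcal P$ unchanged. We can therefore assume $N\le2M$.

Let $p$ be a prime. Identify the additive group of the field with $p^{2M}$ elements with $\{0,\dots,p-1\}^{2M}$. Let $\varphi(s)\in\mathbb C^M$ have the $2M$ real coordinates
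$$\sqrt6\left(\frac{s_k+1/2}p-\frac12\right).$$
For real channels, use $M$ coordinates and $\sqrt{12}$. Put
$$\alpha=\frac{1-1/p}M,\qquad\kappa=\log\frac{\pi e}6,\qquad\mu=M(\log M+\kappa).$$
Below, $o(1)$ refers to $p\to\infty$ for a fixed channel.

For positive semidefinite $P,P'$, we use the standard inequalities
$$\begin{aligned}\log\det(I+P+P')&\le\log\det(I+P)+\log\det(I+P'),\\ \log\det(I+\alpha P)&\ge\log\det(I+P)-\operatorname{rank}(P)\log(1/\alpha).\end{aligned}\tag{21}$$
Since $F(I+F^*F)^{-1}F^*\preceq I$ for every $F$, we also have
$$H_{ji}\Sigma_{j,1}H_{ji}^*\preceq I,\qquad\bar H_{ji}\Sigma_{j,2}\bar H_{ji}^*\preceq I.\tag{22}$$
Both matrices in (22) have rank at most $M$.

*Lemma D.1:* Let $W\in\mathbb C^m$ have independent coordinates, each distributed as a coordinate of $\varphi(S)$ for uniform $S$. Let $Z\sim\mathcal{CN}(0,\Phi)$ be independent of $W$, with $\Phi\succeq I$. Then, for every matrix $H$,
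$$h(HW+Z)\ge\log\det\big(\pi e(\Phi+HH^*)\big)-m\kappa-\log\det(I+p^{-2}HH^*).$$

*Proof:* Let $E$ be independent and uniform on the centered cube of side $\sqrt6/p$. Then $W+E$ is uniform on the centered cube of side $\sqrt6$. It has covariance $I$, and its divergence from $\mathcal{CN}(0,I)$ is $m\kappa$. By data processing for divergence,
$$h(H(W+E)+Z)\ge\log\det\big(\pi e(\Phi+HH^*)\big)-m\kappa.$$
Moreover,
$$\begin{aligned}h(H(W+E)+Z)-h(HW+Z)&=I(E;H(W+E)+Z)\\&\le I(E;HE+Z)\le\log\det(I+p^{-2}HH^*).\end{aligned}$$
Combining the two displays proves the lemma. ∎

**Choice of the auxiliary variables**

Let $F_j=(\alpha(\Sigma_{j,1}-\Sigma_{j,2}))^{1/2}$. In (18)–(20), we choose
$$X_j=T_j+F_j\varphi(S_j)+X_j^\circ,\qquad\hat Y_i=Y_r-H_{jr}F_j\varphi(V_i)+\hat Z_i,$$
with independent
$$T_j\sim\mathcal{CN}(0,\alpha(I-\Sigma_{j,1})),\qquad X_j^\circ\sim\mathcal{CN}(0,\alpha\Sigma_{j,2}),\qquad\hat Z_i\sim\mathcal{CN}(0,I_N).$$
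Then $\mathbb E\|X_j\|^2\le\alpha M<1$, and all the mutual informations in Appendix A are finite. Define
$$\xi=h(Y_i,\hat Y_i|A_i)-h(Z_i)-h(\hat Z_i).$$
The information terms of (19) and (20) are, respectively,
$$h(Y_i|K_i^{ab})-h(Z_i)-\xi\qquad\text{and}\qquad h(Y_i,\hat Y_i|K_i^{ab})-h(Z_i)-h(\hat Z_i)-\xi.\tag{23}$$

**Evaluation of the bounds**

i. *The residual term $\xi$.* Over the integers, $V_i-S_j=D_i-p\chi$, with a carry vector $\chi\in\{0,1\}^{2M}$. Given that a coordinate of $D_i$ equals $d$, its carry equals 1 with probability $d/p$. The binary entropy function has integral $\frac12\log e$ on $[0,1]$, so
$$H(\chi|D_i)=M\log e+o(1).$$

The pair $(D_i,\chi)$ determines $\varphi(S_j)-\varphi(V_i)$. After subtracting a function of $(A_i,\chi)$, the pair $(Y_i,\hat Y_i)$ therefore reduces to
$$\big(H_{ji}F_j\varphi(S_j)+H_{ji}X_j^\circ+Z_i,\ \ H_{jr}X_j^\circ+Z_r+\hat Z_i\big).$$
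Its covariance is $I$ plus three positive semidefinite terms, due to $\varphi(S_j)$, $X_j^\circ$ and $Z_r$. By (22), each term is at most $I$, and their ranks are at most $M$, $M$ and $N$. Conditioning on $\chi$ lowers the entropy by at most $H(\chi|D_i)$. The maximum-entropy bound and (21) give
$$\xi\le M\log e+2M+N+o(1).\tag{24}$$

ii. *The output entropies.* Let $K'$ be $K_i^{ab}$ with $S_j$ in place of $D_i$. Conditioning further on $V_i$ and $\hat Z_i$ gives
$$h(Y_i,\hat Y_i|K_i^{ab})\ge h(Y_i,Y_r|K').$$
Given $K'$, the unknown parts of $X_i$ and $X_j$ consist of Gaussian terms and at most $2M$ grid coordinates in total. If these coordinates had unit variance, the two covariances would be $\alpha\Sigma_{i,a}$ and $\alpha\Sigma_{j,b}$. We apply Lemma D.1, then (21) with rank at most $2M$, and use $h(\hat Z_i)=h(Z_r)$. This gives
$$\begin{aligned}h(Y_i|K_i^{ab})-h(Z_i)&\ge f_i(a,b)-2\mu-o(1),&&b\le1,\\ h(Y_i,\hat Y_i|K_i^{ab})-h(Z_i)-h(\hat Z_i)&\ge g_i(a,b)-2\mu-o(1),&&b\le2.\end{aligned}\tag{25}$$

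iii. *The rate of the linear layer.* We have $I(V_i;\hat Y_i|Y_r)=h(\hat Z_i-H_{jr}F_j\varphi(V_i))-h(\hat Z_i)$. By Lemma D.1 and (21),
$$\begin{aligned}I(V_i;\hat Y_i|Y_r)&\ge\log\det\big(I+H_{jr}(\Sigma_{j,1}-\Sigma_{j,2})H_{jr}^*\big)-\mu-o(1)\\&\ge\theta_j-M-\mu-o(1).\end{aligned}\tag{26}$$
The last step uses $H_{jr}\Sigma_{j,2}H_{jr}^*\preceq I$, which follows from (22).

iv. *The gap.* Take $(R_1,R_2)\in\mathcal P$, with numbers $r_{j,b}$ satisfying (8)–(10). Replace each $r_{j,2}$ by
$$\min\{r_{j,2},\ r_{j,1}+I(V_i;\hat Y_i|Y_r)\}.$$
Then (18) holds. By (8) and (26), each $r_{i,a}$ decreases by at most $M+\mu+o(1)$. The differences $r_{j,b}-r_{j,1}$ in (19) and $r_{j,b}-r_{j,2}$ in (20) do not decrease. By (23)–(25), every right side in (19) and (20) is therefore at least
$$R_i-\big[3M\log M+(3\kappa+3+\log e)M+N\big]-o(1).$$
Since $3\kappa+3+\log e<5.98$, this exceeds $R_i-\Delta$ for a large enough prime $p$. Theorem 3.1 then gives the pair $((R_1-\Delta)^+,(R_2-\Delta)^+)$. ∎
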